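# Individual Welfare Guarantees for Autobidders Without Dependence on Market Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad platforms can use machine-learned predictions of advertiser values to protect individual autobidders. For VCG auctions with $\beta$-accurate predictions as reserve prices, Deng, Golrezaei, Jaillet, Liang and Mirrokni showed that a bidder with bid multiplier $\alpha>1$ loses at most a fraction $\frac{1-\beta}{\alpha-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}$ of her efficient welfare. They also proved a matching impossibility result for anonymous truthful auctions. The bound says nothing about small advertisers, and under VCG all advertisers but one can lose everything for any $\beta<1$.

We remove the dependence on market share. We give a truthful position auction that uses the same predictions to assign one weight to each bidder. Let $\theta=\frac{1-\beta}{\beta(\alpha-1)}<1$, and suppose that $N$ bidders use multipliers at least $\alpha$ and meet their return-on-ad-spend constraints. Then their average relative loss is at most $2\theta$, whatever their number and sizes, and each relative loss is at most $(N-1)\theta/(1-\theta)$. An impossibility result that needs no anonymity shows that, as $\beta\to1$, the first bound is optimal up to a factor of two and the second is optimal to first order. A randomized variant is within a factor $6/\beta$ of the best per-bidder guarantee for all $N$ and $\alpha$. We also strengthen the known guarantees for unmodified VCG, generalized second price (GSP) and generalized first price (GFP) auctions.

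## 1. Introduction

Many advertisers buy impressions through autobidders, which maximize acquired value subject to a return-on-ad-spend (ROAS) constraint across many auctions. Because the constraint is aggregate, an autobidder can use the margin she earns in one auction to overpay in another. This lowers total welfare, and the damage may fall on a few competitors.

Platforms can limit these margins by using machine-learned (ML) advice about values as personalized reserve prices. Deng et al. (2024) measured what this does for a single advertiser. Let $\mathrm{OPT}_i$ and $\mathrm{OPT}_{-i}$ be the welfare of bidder $i$ and of her competitors in the efficient outcome. If the advice is $\beta$-accurate and she bids $\alpha>1$ times her values in parallel VCG auctions, their Theorem 4.1 bounds her welfare $W_i$ by

$$\frac{W_i}{\mathrm{OPT}_i}\ \ge\ 1-\eta\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i},\qquad \eta=\frac{1-\beta}{\alpha-1}.\tag{1}$$

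They show that (1) is tight, and that no allocation-anonymous truthful auction with such reserves beats it on every instance. We know of no later improvement.

Two difficulties remain. First, (1) is positive only if the bidder's share of total welfare exceeds $\eta/(1+\eta)$. It therefore covers fewer than $1+1/\eta$ advertisers, however many there are. Second, the failure is real: for any $\alpha>1$ and $\beta<1$, one large advertiser can leave all others with nothing (Section 3.1). This leads to our question.

> *Can a truthful auction use the same advice to protect advertisers regardless of their size, and how much protection is possible?*

We keep the model, the advice and the benchmark of Deng et al. (2024). Write $\theta=\eta/\beta$. Our contributions are as follows.

**Guarantees that do not depend on market share.** In Section 3 we introduce the *proportionally fair markup* (PFM) auction. Where the advice cannot tell who should win, it ranks bidders by the excess of their bid over their reserve, divided by a measure of their size. Section 4 shows that the market shares in (1) can then be replaced by shares of the platform's choice, at the cost of replacing $\eta$ by $\theta/(1-\theta)$. It also bounds the average relative loss by $2\theta$ (Theorem 4.1). A conservative version, with a larger $\theta$, keeps the total welfare guarantee of VCG with reserves (Proposition 4.6).

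**Impossibility result: the guarantees are nearly optimal.** In Section 5 we prove limits for all truthful designs that sell uncontested impressions. These designs may be randomized, non-anonymous, and tuned to the advice for the whole market. The table shows worst-case relative losses.

| | Worst bidder | Average over bidders |
|---|---|---|
| VCG with reserves | $1$ | at least $1-1/N$ |
| PFM auction | at most $\frac{(N-1)\theta}{1-\theta}$ | at most $2\theta$ |
| Any such design | at least $\frac{(N-1)\eta}{1+N\eta}$ | at least $\eta\,(1-O(\sqrt\eta))$ for suitable $N$ |

When $N\theta$ is large, a variant of our auction still guarantees each bidder at least $\beta/6$ times the best possible fraction of her welfare (Theorem 4.5).

**Stronger guarantees for VCG, GSP and GFP.** In Section 6 we leave the auction unchanged. We add to (1) a joint bound on all losses, which beats the sum of the individual bounds by a factor greater than $N-1$. We also improve the known bound for GSP and GFP.

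### 1.1. Related Works

**Autobidding and welfare.** The closest work is Deng et al. (2024), whose results we cite by their numbers in the arXiv version. We take from it the idea of charging a bidder's loss to her competitors' ROAS margins. Most other work concerns total welfare, starting with Aggarwal et al. (2019). Deng et al. (2021) study boosts and Mehta (2022) studies randomization. Deng et al. (2023) use bidder-dependent multipliers on user costs. See Aggarwal et al. (2024) for a survey.

**Exploiting ML advice.** Balseiro et al. (2021) show that VCG attains a fraction $1/(2-\beta)$ of optimal welfare with $\beta$-approximate reserves, and $(1+\beta)/2$ when boosts are added. Deng et al. (2022) and Colini-Baldeschi et al. (2025) treat first-price auctions with reserves. Anagnostides et al. (2026) prove that good equilibria are hard to compute even with advice. These results concern aggregate objectives.

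**Proportional fairness.** Our weights come from the convex program of Eisenberg and Gale (1959), through the optimality condition that Kelly (1997) calls proportional fairness. Related programs describe pacing equilibria (Conitzer et al. 2022) and market-clearing mechanisms for value maximizers with public values (Liu et al. 2026). Xing et al. (2023) use rank scores to trade revenue for fairness in experiments. Setting aside half of the supply, as in Theorem 4.5, is a device from online fair division (Banerjee et al. 2022). Our use of the program is different: it bounds the weighted ROAS margin of the whole market under every outcome.

## 2. Preliminaries

There are $N$ bidders and $M$ parallel position auctions. Auction $j$ has click-through rates $\mu_j(1)\ge\dots\ge\mu_j(L_j)\ge0$, and $\mu_j(\ell)=0$ for $\ell>L_j$. Bidder $k$ has value $v_{k,j}\ge0$ per click and bids $b_{k,j}\ge0$. Inequalities between vectors are coordinatewise, and $z^+=\max\{z,0\}$.

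### 2.1. Position auctions and layers

A position auction maps its bids to a possibly random assignment of slots, at most one per bidder, and to payments. A zero bid receives nothing and pays nothing. The auction is *truthful* if bidding one's value always maximizes expected value minus expected payment. Comparing with a zero bid shows that a truthful auction charges, in expectation, at most the bid times the expected number of clicks.

We use the standard decomposition into multi-unit auctions (see, e.g., Hartline and Yan 2011). A *layer* is a pair $e=(j,\ell)$ with

$$m_e=\mu_j(\ell)-\mu_j(\ell+1)>0.$$

It offers $m_e$ clicks to each of at most $\ell$ bidders. Holding slot $\ell'$ amounts to winning all layers $(j,\ell)$ with $\ell\ge\ell'$. For $e=(j,\ell)$ we write $v_{k,e}=v_{k,j}$, and likewise for bids and advice.

### 2.2. Autobidders' objectives and bidding strategies

Let $W_k$ and $P_k$ be bidder $k$'s expected value and expected payment over all auctions. Her ROAS constraint is $P_k\le W_k$. A bid profile is *feasible* if all bidders meet their constraints.

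Bidder $i$ has *multiplier at least $\alpha_i$* if $\boldsymbol b_i\ge\alpha_i\boldsymbol v_i$. This includes uniform bidding, $\boldsymbol b_i=\alpha_i\boldsymbol v_i$, the standard strategy in truthful auctions. Competing bids may be arbitrary.

### 2.3. Efficient outcomes and individual welfare guarantees

The efficient outcome ranks bidders by value in each auction, with ties broken by lower index. It gives bidder $i$ welfare $\mathrm{OPT}_i$. Let $\mathrm{OPT}=\sum_i\mathrm{OPT}_i$ and $\mathrm{OPT}_{-i}=\mathrm{OPT}-\mathrm{OPT}_i$.

For $e=(j,\ell)$, let $O_e$ consist of the bidders with positive value among the first $\ell$ in this ranking. Then $\mathrm{OPT}_i=\sum_{e:\,i\in O_e}m_ev_{i,e}$.

**Definition 2.1 (Relative loss).** The relative loss of bidder $i$ is $\varepsilon_i=(1-W_i/\mathrm{OPT}_i)^+$, with $\varepsilon_i=0$ if $\mathrm{OPT}_i=0$.

Auctions are $\delta$-approximate for $i$, in the sense of Deng et al. (2024), exactly when $\varepsilon_i\le1-\delta$ at every feasible profile containing her bids.

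## 3. Incorporating ML advice as bidder weights

**Definition 3.1 ($\beta$-accurate advice).** Fix $\beta\in(0,1)$. Advice $\boldsymbol r$ is $\beta$-accurate if $r_{k,j}\in[\beta v_{k,j},v_{k,j})$ when $v_{k,j}>0$, and $r_{k,j}=0$ otherwise.

Throughout, the advice is $\beta$-accurate, and the platform knows $\beta$ and $\boldsymbol r$ before the auctions run. It uses $r_{k,j}$ as a reserve price, which bidder $k$ *clears* if $b_{k,j}\ge r_{k,j}$.

### 3.1. Motivating Example

Take a large bidder $0$, small bidders $1,\dots,n$, and single-slot auctions $0,\dots,n$ with click-through rate $1$. Fix $\alpha>1$ and $H\ge2\alpha n/(1-\beta)$. All values not shown are zero.

| | Auction $0$ | Auction $j\in\{1,\dots,n\}$ |
|---|---|---|
| Bidder $0$ | value $H$, advice $\beta H$ | value $(1+\beta)/2$, advice $\beta$ |
| Bidder $j$ | | value $1$, advice $\beta$ |

The small bidders use multiplier $\alpha$, and bidder $0$ uses $2\alpha$. Under VCG with reserves, bidder $0$ wins everything and pays $\beta H+\alpha n\le H$. The profile is feasible, and every small bidder has relative loss $1$.

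Now rank bidders by their *markup* $b_{k,j}-r_{k,j}$, after dividing the large bidder's markup by $H$. At the same bids, each small bidder wins her auction at price $\beta+(\alpha(1+\beta)-\beta)/H\le1$. The profile is still feasible, and the outcome is efficient. To take one of these auctions, bidder $0$ would have to pay a markup of $(\alpha-\beta)H$, more than her whole margin from auction $0$.

**Key takeaway.** A bidder's margin grows with her size, so her cost of displacing a close competitor should grow in proportion. The difficulty is to define size. The advice does not determine $\mathrm{OPT}_k$ even approximately, since a small change in values can reverse many near-ties. A bidder's margin also depends on what she actually wins, which may be far more than $\mathrm{OPT}_k$.

### 3.2. Setting bidder weights using ML advice

Fix a layer $e=(j,\ell)$. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the advice in auction $j$, sorted and padded with zeros. Define

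$$A_e=\{k:\beta r_{k,e}>r_{(\ell+1)}\},\qquad E_e=\{k:r_{k,e}>0,\ r_{k,e}\ge\beta r_{(\ell)}\},$$

$$C_e=E_e\setminus A_e,\qquad q_e=\ell-|A_e|.$$

We call the members of $A_e$, $E_e$ and $C_e$ *assured*, *eligible* and *contested*, respectively.

**Lemma 3.1.** For every layer $e$:

(i) $A_e\subseteq O_e\subseteq E_e$.

(ii) If $C_e\ne\varnothing$, then $|O_e\cap C_e|=q_e\ge1$.

(iii) If $h,k\in C_e$, then $v_{h,e}\le r_{h,e}/\beta\le r_{k,e}/\beta^3$.

The proof is in Appendix A. Consider the fractional allocations

$$Y=\Big\{\boldsymbol y:\ 0\le y_{k,e}\le1,\ \ y_{k,e}=0\text{ for }k\notin E_e,\ \ \sum_{k\in C_e}y_{k,e}\le q_e\text{ for all }e\Big\}.$$

The value of $\boldsymbol y$ to bidder $k$, measured by the advice and by her true values, is

$$R_k(\boldsymbol y)=\sum_em_er_{k,e}y_{k,e},\qquad V_k(\boldsymbol y)=\sum_em_ev_{k,e}y_{k,e}.$$

Thus $R_k\le V_k\le R_k/\beta$. By Lemma 3.1, $Y$ contains the efficient allocation $x^*_{k,e}=\mathbb I\{k\in O_e\}$. It also contains the allocation $\boldsymbol g^i$ that gives bidder $i$ every layer for which she is eligible and gives others nothing. Bidders eligible for no layer have $\mathrm{OPT}_k=0$ and will never win, so we omit them from sums over $k$.

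The platform chooses *target shares* $\pi_k>0$ that sum to one, for example $\pi_k=1/N$. It computes

$$\hat{\boldsymbol y}\in\arg\max_{\boldsymbol y\in Y}\sum_k\pi_k\log R_k(\boldsymbol y),\qquad w_k=R_k(\hat{\boldsymbol y}),\qquad\lambda_k=\frac{\pi_k}{w_k}.\tag{2}$$

Here $w_k$ is the size of bidder $k$, and $\lambda_k$ is her weight. The objective is finite at the average of the $\boldsymbol g^k$, so every $w_k$ is positive. Its derivative at $\hat{\boldsymbol y}$ toward any $\boldsymbol y\in Y$ is $\sum_k\pi_k(R_k(\boldsymbol y)-w_k)/w_k$, which is at most zero. Hence

$$\sum_k\lambda_kR_k(\boldsymbol y)\le1\qquad\text{for all }\boldsymbol y\in Y.\tag{3}$$

**Definition 3.2 (PFM auction).** Each contested bidder $k\in C_e$ has a base price $t_{k,e}$. There are two versions:

- *Basic:* $t_{k,e}=r_{k,e}$. For this version let $c=1$.
- *Conservative:* $t_{k,e}=\max_{h\in C_e}r_{h,e}/\beta$. For this version let $c=\beta^{-3}$.

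Each layer $e$ is sold as follows.

1. Remove all bidders who are not eligible or do not clear their reserves.
2. All remaining assured bidders win.
3. Rank the remaining contested bidders by the score $\lambda_k(b_{k,e}-t_{k,e})^+$, breaking ties by higher bid and then by lower index. The first $q_e$ win, or all of them if fewer remain.
4. A winner's price per click $p_{k,e}$ is the infimum of the bids with which she would win the layer.

Let $x_{k,e}\in\{0,1\}$ indicate whether $k$ wins layer $e$. From this layer she receives $m_ex_{k,e}$ expected clicks and pays $m_ex_{k,e}p_{k,e}$ in expectation.

In both versions $\boldsymbol x\in Y$, winners have $p_{k,e}\ge r_{k,e}$, and Lemma 3.1(iii) gives $r_{k,e}\le t_{k,e}\le c\,r_{k,e}$. The winner sets of successive layers need not be nested, so implementing them may require a lottery.

**Proposition 3.2.** For any positive weights that do not depend on the bids, Definition 3.2 is implemented by parallel truthful position auctions that never charge more than the bid per click. Single-slot auctions are deterministic.

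The proof is in Appendix A.

## 4. Individual welfare guarantees for the PFM auction

For a bidder with multiplier at least $\alpha_i>c$, put

$$\theta_i=\frac{1-\beta}{\beta(\alpha_i-c)}.$$

**Theorem 4.1 (Individual welfare guarantees without market shares).** Run either version of the PFM auction with target shares $\boldsymbol\pi$.

(i) Suppose bidder $i$ has $\mathrm{OPT}_i>0$ and multiplier at least $\alpha_i>c$, with $\theta_i<1$. If her competitors meet their ROAS constraints, then

$$\frac{W_i}{\mathrm{OPT}_i}\ \ge\ 1-\frac{\theta_i}{1-\theta_i}\cdot\frac{1-\pi_i}{\pi_i}.$$

(ii) Let $S$ be any set of bidders, each with multiplier at least $\alpha_i>c$. At every feasible profile,

$$\sum_{i\in S}\pi_i\,\frac{\varepsilon_i}{\theta_i}\ \le\ 2.$$

(iii) If bidder $i$ clears her reserves, then for all competing bids,

$$W_i\ge\sum_jv_{i,j}\,\mu_j(n_{i,j}),\qquad n_{i,j}=|\{k:v_{k,j}\ge\beta^2v_{i,j}\}|.$$

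Part (i) has the form of (1), with the chosen share $\pi_i$ in place of the market share $\mathrm{OPT}_i/\mathrm{OPT}$. With equal shares, the unbounded ratio $\mathrm{OPT}_{-i}/\mathrm{OPT}_i$ becomes $N-1$.

Part (ii) removes $N$ as well. For example, take the basic version with equal shares, $\beta=0.95$ and multipliers at least $2$. At any feasible profile of any market, the average advertiser loses less than $11\%$ of her efficient welfare. Under VCG with reserves, this average can be $1-1/N$.

Part (iii) needs no overbidding. A bidder who clears her reserves does at least as well as if every competitor with value at least $\beta^2$ times hers were ranked ahead of her.

Parts (i) and (ii), with Markov's inequality, give the accuracy needed for a desired level of protection.

**Corollary 4.2 (Sufficient advice accuracy).** Run the basic version with $\pi_k=1/N$. Consider a feasible profile in which all multipliers are at least $\alpha>1$, and let $\gamma,\tau\in(0,1)$.

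- If $\frac{1-\beta}{\beta}\le\frac{\gamma(\alpha-1)}N$, no bidder has relative loss above $\gamma$.
- If $\frac{1-\beta}{\beta}\le\frac{\gamma\tau(\alpha-1)}2$, at most $\tau N$ bidders have relative loss above $\gamma$.

For a large bidder, (1) can be stronger than part (i). A change of weights recovers it up to a factor depending only on $\beta$.

**Corollary 4.3 (Large bidders).** Let $\widehat W=\max_{\boldsymbol y\in Y}\sum_kR_k(\boldsymbol y)$, and use the weights $\pi_k/w_k+1/\widehat W$. Under the hypotheses of Theorem 4.1(i),

$$\varepsilon_i\le\frac{2\theta_i}{\pi_i+\mathrm{OPT}_i/\mathrm{OPT}}.$$

Theorem 4.1(ii) holds with $4$ in place of $2$.

In the basic version, this loss bound is at most $4/\beta$ times the one in (1) for every bidder with market share at most $1/2$. The proof is in Appendix B.

### 4.1. Proof for Theorem 4.1

Define the total markup paid by bidder $k$ as

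$$s_k=\sum_em_ex_{k,e}(p_{k,e}-r_{k,e})=P_k-R_k(\boldsymbol x).$$

Every term of the sum is nonnegative. If $k$ meets her ROAS constraint, then $P_k\le V_k(\boldsymbol x)\le R_k(\boldsymbol x)/\beta$, so

$$s_k\le\frac{1-\beta}{\beta}R_k(\boldsymbol x).\tag{4}$$

For $\boldsymbol y\in Y$, define the value that bidder $i$ holds in $\boldsymbol y$ but does not win:

$$D_i(\boldsymbol y)=\sum_em_ev_{i,e}\,y_{i,e}(1-x_{i,e})\ \ge\ \big(V_i(\boldsymbol y)-V_i(\boldsymbol x)\big)^+.\tag{5}$$

The next lemma says that weighted markups pay for these shortfalls. It holds for every allocation in $Y$, and we will need it for allocations other than the efficient one.

**Lemma 4.4 (Markups cover shortfalls).** Let the weights be any positive numbers, and let each $i\in S$ have multiplier at least $\alpha_i>c$. For every $\boldsymbol y\in Y$,

$$\sum_{i\in S}\lambda_i(\alpha_i-c)D_i(\boldsymbol y)\le\sum_k\lambda_ks_k.$$

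If $S=\{i\}$, the term $k=i$ may be dropped from the right side.

*Proof.* Fix a layer $e$. Members of $S$ clear their reserves, so those in $A_e$ win. Those outside $E_e$ have $y_{i,e}=0$. Hence only the set $Z=\{i\in S\cap C_e:x_{i,e}=0\}$ contributes to the left side in this layer.

Suppose $Z\ne\varnothing$. Let $i'\in Z$ attain

$$\sigma=\max_{i\in Z}\lambda_i(\alpha_i-c)v_{i,e}>0.$$

Since $t_{i',e}\le c\,r_{i',e}\le c\,v_{i',e}$, her score is at least $\sigma$. She loses, so exactly $q_e$ contested bidders win, all with scores at least $\sigma$.

If one such winner $k$ bid less than $t_{k,e}+\sigma/\lambda_k$, her score would fall below $\sigma$. She would then be behind $i'$ and the other $q_e-1$ winners, and would lose. Therefore $\lambda_k(p_{k,e}-r_{k,e})\ge\lambda_k(p_{k,e}-t_{k,e})\ge\sigma$. Using $\sum_{i\in C_e}y_{i,e}\le q_e$, we get

$$\sum_{i\in Z}\lambda_i(\alpha_i-c)v_{i,e}y_{i,e}\ \le\ q_e\sigma\ \le\ \sum_{k\notin Z}\lambda_kx_{k,e}(p_{k,e}-r_{k,e}).$$

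Multiply by $m_e$ and sum over the layers with $Z\neq\varnothing$. If $S=\{i\}$, then $Z=\{i\}$ in each of these layers, so no markup of bidder $i$ is used. ∎

*Proof of Theorem 4.1(i).* Let $U_i=V_i(\boldsymbol g^i)$ and $D=D_i(\boldsymbol g^i)=U_i-W_i$. Since $\boldsymbol g^i$ is bidder $i$'s best allocation in $Y$,

$$U_i\ge\mathrm{OPT}_i,\qquad U_i\ge R_i(\boldsymbol g^i)\ge w_i.\tag{6}$$

Lemma 4.4 with $S=\{i\}$, followed by (4) and (3), gives

$$\lambda_i(\alpha_i-c)D\le\frac{1-\beta}\beta\sum_{k\ne i}\lambda_kR_k(\boldsymbol x)\le\frac{1-\beta}\beta\big(1-\lambda_iR_i(\boldsymbol x)\big).$$

That is, $D\le\theta_i\big(w_i/\pi_i-R_i(\boldsymbol x)\big)$. Because $r_{i,e}\le v_{i,e}$, we also have $R_i(\boldsymbol x)\ge R_i(\boldsymbol g^i)-D\ge w_i-D$. Combining the two,

$$(1-\theta_i)D\le\theta_i\,\frac{1-\pi_i}{\pi_i}\,w_i\le\theta_i\,\frac{1-\pi_i}{\pi_i}\,U_i.$$

The claim follows from $W_i/\mathrm{OPT}_i\ge W_i/U_i=1-D/U_i$. ∎

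*Proof of Theorem 4.1(ii).* Lemma 4.4, (4) and (3) give

$$\sum_{i\in S}\frac{\pi_i}{\theta_i}\cdot\frac{D_i(\boldsymbol y)}{w_i}\le1\qquad\text{for all }\boldsymbol y\in Y.\tag{7}$$

Fix $i\in S$ with $\mathrm{OPT}_i>0$. If $\mathrm{OPT}_i\ge w_i$, then (5) gives

$$\varepsilon_i\le\frac{D_i(\boldsymbol x^*)}{\mathrm{OPT}_i}\le\frac{D_i(\boldsymbol x^*)}{w_i}.$$

If $\mathrm{OPT}_i<w_i$, then $w_i\le V_i(\hat{\boldsymbol y})$ and (5) give

$$\varepsilon_i\le\Big(1-\frac{W_i}{w_i}\Big)^+\le\frac{(V_i(\hat{\boldsymbol y})-W_i)^+}{w_i}\le\frac{D_i(\hat{\boldsymbol y})}{w_i}.$$

In all cases $\varepsilon_i\le\big(D_i(\boldsymbol x^*)+D_i(\hat{\boldsymbol y})\big)/w_i$. Add the inequalities (7) for $\boldsymbol y=\boldsymbol x^*$ and $\boldsymbol y=\hat{\boldsymbol y}$. ∎

*Proof of Theorem 4.1(iii).* Fix $j$ with $v_{i,j}>0$, and let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its sorted values, padded with zeros. For $\ell\ge n_{i,j}$,

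$$\beta r_{i,j}\ge\beta^2v_{i,j}>v_{(\ell+1)}\ge r_{(\ell+1)}.$$

So $i$ is assured in every layer $(j,\ell)$ with $\ell\ge n_{i,j}$. These layers give her $\mu_j(n_{i,j})$ clicks. ∎

### 4.2. A guarantee for every bidder in crowded markets

Theorem 4.1(i) is informative when $\theta_i<\pi_i$. For the remaining range we use the *set-aside PFM auction*. With probability $1/2$ it runs the basic version. Otherwise, it gives each bidder $k$ who clears her reserve the share $\hat y_{k,e}$ of layer $e$, at price $r_{k,e}$ per click. It is truthful and does not need to know the multipliers.

**Theorem 4.5.** In the set-aside PFM auction, suppose bidder $i$ has $\mathrm{OPT}_i>0$ and multiplier at least $\alpha_i>1$. If her competitors meet their ROAS constraints, then, with $\eta_i=\frac{1-\beta}{\alpha_i-1}$,

$$\frac{W_i}{\mathrm{OPT}_i}\ \ge\ \max\Big\{\frac{\beta\pi_i}2,\ \min\Big\{\frac12,\frac{\beta\pi_i}{4\eta_i}\Big\}\Big\}\ \ge\ \frac\beta6\cdot\frac{\pi_i(1+\eta_i)}{\pi_i+\eta_i}.$$

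The proof is in Appendix B. By Theorem 5.1 below, this is optimal up to the factor $\beta/6$.

### 4.3. Applicability of the guarantees and total welfare

Like (1), parts (i) and (ii) of Theorem 4.1 are conditional on the multipliers. We make no claim about which multipliers arise in equilibrium. Part (i) does not use bidder $i$'s own ROAS constraint, so it does not work by making her bids infeasible. Moreover, in the basic version any bids of hers are feasible when her competitors bid their reserves, since every winner then pays her reserve.

The basic version has a cost: it may misorder close competitors even under truthful bidding. The conservative version avoids this.

**Proposition 4.6 (Total welfare).**

(i) In both versions, if all bidders clear their reserves, then $\sum_kW_k\ge\beta^3\,\mathrm{OPT}$.

(ii) The conservative version is efficient under truthful bidding. At every feasible profile with $\boldsymbol b\ge\boldsymbol v$, it has $\sum_kW_k\ge\mathrm{OPT}/(2-\beta)$.

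The proof is in Appendix B. Part (ii) matches the guarantee of Balseiro et al. (2021) for VCG with reserves. In exchange, $\alpha_i-1$ becomes $\alpha_i-\beta^{-3}$ in $\theta_i$, and the higher base prices can make large multipliers harder to afford.

## 5. Impossibility result: the guarantees are nearly optimal

The impossibility result of Deng et al. (2024, Theorem 5.1) concerns anonymous auctions that use advice only through reserves. It does not cover the PFM auction. We now consider a class that does.

**Definition 5.1 (Admissible design).** A *design* maps the click-through rates, $\beta$ and the whole advice matrix to $M$ truthful, possibly randomized position auctions. Each auction acts on its own bids. The design is *admissible* if it sells uncontested impressions, in the following sense. Suppose only one bidder has positive advice in a single-slot auction and all others bid zero. Then she wins with probability one whenever her bid exceeds her advice.

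VCG with reserves and all our auctions are admissible.

**Theorem 5.1.** Fix $\beta\in(0,1)$, $\alpha>1$, $N\ge2$, target shares $\boldsymbol\pi$ and $\xi>0$. Let $\eta=\frac{1-\beta}{\alpha-1}$ and $\theta=\eta/\beta$. For every admissible design, even one that knows $\alpha$, each of the following occurs in some instance with $N$ bidders, single-slot auctions and $\beta$-accurate advice.

(i) At a feasible profile, some bidder $i$ with $\boldsymbol b_i=\alpha\boldsymbol v_i$ has

$$\frac{W_i}{\mathrm{OPT}_i}\le\frac{\pi_i(1+\eta)}{\pi_i+\eta}+\xi.$$

(ii) For some bidder $i$ with $\boldsymbol b_i=\alpha\boldsymbol v_i$, all competitors meet their ROAS constraints and the same inequality holds with $\theta$ in place of $\eta$.

(iii) Given any divisor $n\ge2$ of $N$, there is a feasible profile and a set $S$ of bidders with $\boldsymbol b_i=\alpha\boldsymbol v_i$ such that

$$\frac1N\sum_{i\in S}\varepsilon_i\ge\frac{n-1}{n}\cdot\frac{\eta}{1+n\eta}-\xi.$$

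Take equal shares and $\theta<1$. Let $\delta^*$ be the best fraction of efficient welfare that an admissible design can guarantee to every bidder with multiplier $\alpha$ whose competitors meet their constraints. Theorems 4.1(i) and 5.1(ii) give

$$\frac{1-N\theta}{1-\theta}\ \le\ \delta^*\ \le\ \frac{1+\theta}{1+N\theta}.$$

So the optimal loss is $(N-1)\theta\,(1+o(1))$ as $N\theta\to0$. If the bidder's own constraint is imposed too, as in the metric of Deng et al. (2024), part (i) shows that the first-order loss can improve by at most a factor $\beta$. Finally, part (iii) with $n=\lceil\eta^{-1/2}\rceil$ gives an average loss of $\eta(1-O(\sqrt\eta))$ as $\eta\to0$, against our guarantee of $2\eta/\beta$.

**Proof sketch for Theorem 5.1.** As in Mehta (2022) and Deng et al. (2024), each bidder earns a margin in a private auction and spends it in shared auctions. Their use of symmetry is not available here, so we choose the victim adaptively. All bidders have the same advice in many small shared auctions. We go through these auctions in order, and let each bidder bid until her margin is nearly spent. Some bidder lasts to the end. We then give her slightly the highest value in all shared auctions, which changes neither the advice nor the bids. The full proof is in Appendix C.

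## 6. Extensions: stronger guarantees for VCG, GSP and GFP

The layer view also sharpens the guarantees for the standard formats. These remove bidders who do not clear their reserves and rank the others by bid. Let $b_j^{(\ell)}$ be the $\ell$th highest remaining bid in auction $j$, or zero if there is none. Bidder $k$ in slot $\ell'$ pays

- under VCG, $\sum_{\ell\ge\ell'}(\mu_j(\ell)-\mu_j(\ell+1))\max\{b_j^{(\ell+1)},r_{k,j}\}$;
- under GSP, $\mu_j(\ell')\max\{b_j^{(\ell'+1)},r_{k,j}\}$;
- under GFP, $\mu_j(\ell')\,b_{k,j}$.

For $\Delta\ge1$, call the values *$\Delta$-separated* if $v_{i,j}\ge\Delta v_{k,j}$ whenever $i$ precedes $k$ in the efficient ranking of auction $j$. Every instance is $1$-separated. For $\Delta>1$ and no ties among positive values, this is the notion used by Deng et al. (2024).

**Theorem 6.1.** Run VCG, GSP or GFP auctions with reserves $\boldsymbol r$ on $\Delta$-separated values. Suppose each $i\in S$ has $\mathrm{OPT}_i>0$, clears her reserves, and has multiplier at least $\alpha_i>1/\Delta$. At every feasible profile:

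(i) Each $i\in S$ satisfies

$$\frac{W_i}{\mathrm{OPT}_i}\ge1-\frac{1-\beta}{\alpha_i-1/\Delta}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}.$$

(ii) Jointly,

$$\sum_{i\in S}\Big(\alpha_i-\frac1\Delta+1-\beta\Big)\frac{\mathrm{OPT}_i}{\mathrm{OPT}}\,\varepsilon_i\le1-\beta.$$

The proof is in Appendix D. With $\Delta=1$, part (i) is (1). If all multipliers are at least $\alpha>1$, part (ii) bounds the average loss, weighted by market share, by $\frac{1-\beta}{\alpha-\beta}$. Summing (1) gives only $(N-1)\frac{1-\beta}{\alpha-1}$. Thus VCG already protects bidders on average in proportion to their size, while the PFM auction does so in any proportions the platform chooses.

In GSP and GFP, undominated bids clear their reserves (Balseiro et al. 2021, Lemmas 4.7 and 4.9). We may therefore take $\alpha_i=\beta$ whenever $\beta>1/\Delta$. Part (i) then has denominator $\beta-1/\Delta$, where Deng et al. (2024, Theorem 6.2) have $\beta-\frac{\Delta}{2\Delta-1}$. Since $\frac1\Delta<\frac\Delta{2\Delta-1}$ for $\Delta>1$, our bound is strictly stronger and applies to less accurate advice.

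# Appendices

## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

We drop the index $e$ from values and advice. Sorting preserves coordinatewise inequalities, so $\beta v_{(n)}\le r_{(n)}\le v_{(n)}$ for all $n$.

(i) If $k\in A_e$, then $v_k\ge r_k>r_{(\ell+1)}/\beta\ge v_{(\ell+1)}$, so $k\in O_e$. If $k\in O_e$, then $r_k>0$ and $r_k\ge\beta v_k\ge\beta v_{(\ell)}\ge\beta r_{(\ell)}$, so $k\in E_e$.

(ii) Every $k\in C_e$ satisfies

$$\beta r_{(\ell)}\le r_k\le r_{(\ell+1)}/\beta,\qquad r_k>0.\tag{8}$$

So if $C_e\neq\varnothing$, then $r_{(\ell+1)}>0$ and $|O_e|=\ell$. By (i), $|O_e\cap C_e|=q_e$.

Suppose $q_e=0$. Then $A_e$ consists of the $\ell$ bidders with the largest advice, and $\beta r_{(\ell)}>r_{(\ell+1)}$. Every other bidder has $r_k\le r_{(\ell+1)}<\beta r_{(\ell)}$, which contradicts (8).

(iii) By (8), $v_h\le r_h/\beta\le r_{(\ell+1)}/\beta^2\le r_{(\ell)}/\beta^2\le r_k/\beta^3$. ∎

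### A.2. Proof of Proposition 3.2

We use two classical facts (Marshall et al. 2011, Section 2.C). Let $\boldsymbol z$ and $\boldsymbol\mu$ be nonnegative vectors of equal length. Suppose that, for every $n$, the $n$ largest entries of $\boldsymbol z$ sum to at most the $n$ largest entries of $\boldsymbol\mu$. Then $\boldsymbol z=Q\boldsymbol\mu$ for a nonnegative matrix $Q$ whose row and column sums are at most one. Moreover, every such $Q$ is a convex combination of $0/1$ matrices with the same property.

Fix an auction $j$ and any $\boldsymbol y\in Y$. Put $z_k=\sum_{e=(j,\ell)}m_ey_{k,e}$. In layer $e=(j,\ell)$ we have $\sum_ky_{k,e}\le|A_e|+q_e=\ell$. So any $n$ entries of $\boldsymbol z$ sum to at most

$$\sum_{e=(j,\ell)}m_e\min\{n,\ell\}=\mu_j(1)+\dots+\mu_j(n).$$

After padding with zeros, the two facts give a lottery over slot assignments in which bidder $k$ has $z_k$ expected clicks. Apply this to $\boldsymbol y=\boldsymbol x$. A single-slot auction has at most one winner and needs no lottery.

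When $z_k>0$, charge bidder $k$ the amount $\sum_{e=(j,\ell)}m_ex_{k,e}p_{k,e}/z_k$ per click. This gives the required expected payment. It is at most her bid, because $p_{k,e}\le b_{k,e}$ in each layer she wins.

In each layer, raising a winning bid keeps it winning, and the price is the threshold bid. Hence bidding one's value maximizes value minus payment in each layer (Myerson 1981), and therefore in their sum. ∎

## B. Proofs for Section 4

### B.1. Proof of Corollary 4.3

Let $\lambda'_k=\pi_k/w_k+1/\widehat W$. By (3) and the definition of $\widehat W$, we have $\sum_k\lambda'_kR_k(\boldsymbol x)\le2$. Lemma 4.4 and (4) then give $\lambda'_i(U_i-W_i)\le2\theta_i$.

An allocation in $Y$ uses at most $\ell$ units of layer $(j,\ell)$, so $\widehat W\le\mathrm{OPT}$. With (6), this gives $\lambda'_iU_i\ge\pi_i+\mathrm{OPT}_i/\mathrm{OPT}$. The first claim follows from $\varepsilon_i\le(U_i-W_i)/U_i$.

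Since $\lambda'_i\ge\pi_i/w_i$, inequality (7) holds with right side $2$. The proof of Theorem 4.1(ii) then gives the second claim. ∎

### B.2. Proof of Theorem 4.5

The set-aside branch is implementable by Appendix A.2, and it is truthful because its prices are posted. Let $\boldsymbol x$, $s_k$ and $D=D_i(\boldsymbol g^i)$ refer to the branch that runs the basic version.

In the set-aside branch, bidder $k$'s value minus payment is at most $\frac{1-\beta}\beta w_k$. In the other branch it is at most $\frac{1-\beta}\beta R_k(\boldsymbol x)-s_k$. So each competitor's ROAS constraint implies

$$s_k\le\frac{1-\beta}\beta\big(R_k(\boldsymbol x)+w_k\big).$$

By Lemma 4.4, (3) and $\sum_k\lambda_kw_k\le1$, we get $D\le2\theta_iw_i/\pi_i$.

Now $2W_i=V_i(\hat{\boldsymbol y})+(U_i-D)$, where $V_i(\hat{\boldsymbol y})\ge w_i$ and $U_i-D\ge0$. Hence

$$2W_i\ge w_i\qquad\text{and}\qquad2W_i\ge U_i-\Big(\frac{2\theta_i}{\pi_i}-1\Big)w_i.$$

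If $2\theta_i\le\pi_i$, the second inequality gives $W_i\ge U_i/2$. Otherwise, substituting $w_i\le2W_i$ into it gives $W_i\ge\pi_iU_i/(4\theta_i)=\beta\pi_iU_i/(4\eta_i)$.

Applying (3) to $\boldsymbol g^i$ gives $w_i\ge\pi_iR_i(\boldsymbol g^i)\ge\beta\pi_iU_i$, so also $W_i\ge\beta\pi_iU_i/2$. As $U_i\ge\mathrm{OPT}_i$, the first inequality of the theorem follows.

For the second, let $G$ be the maximum in the statement, and note that

$$\frac{\pi_i(1+\eta_i)}{\pi_i+\eta_i}\le\min\Big\{1,\ \pi_i+\frac{\pi_i}{\eta_i}\Big\}.$$

If $G\ge1/2$, we are done. Otherwise $\pi_i\le2G/\beta$ and $\pi_i/\eta_i\le4G/\beta$, so the right side is at most $6G/\beta$. ∎

### B.3. Proof of Proposition 4.6

In both parts all bidders clear their reserves. Let $X_e$ be the set of winners of layer $e$. By Lemma 3.1, $X_e\setminus O_e$ and $O_e\setminus X_e$ are subsets of $C_e$ of equal size. Pair their members arbitrarily.

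(i) By Lemma 3.1(iii), each member of $X_e\setminus O_e$ has at least $\beta^3$ times the value of her partner. Multiply by $m_e$ and sum over layers.

(ii) The common base price is at least the value of every contested bidder. Under truthful bidding all scores are therefore zero, contested bidders are ranked by value, and $X_e=O_e$.

Now let $\boldsymbol b\ge\boldsymbol v$ be feasible, and let $k\in X_e\setminus O_e$ have partner $h$. With a bid below $v_{h,e}$, bidder $k$ would have score zero and a lower bid than $h$. She would be behind $h$ and the other $q_e-1$ contested winners. Thus $p_{k,e}\ge v_{h,e}$.

The rest is the accounting of Balseiro et al. (2021). Put $W=\sum_kW_k$ and $T=\sum_em_e\sum_{k\in X_e\cap O_e}v_{k,e}$. Members of $X_e\cap O_e$ pay at least $\beta$ times their value. So feasibility gives $W\ge\sum_kP_k\ge\beta T+(\mathrm{OPT}-T)$. Since $T\le W$, we obtain $(2-\beta)W\ge\mathrm{OPT}$. ∎

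## C. Proof of Theorem 5.1

Take a small $h\in(0,1-\beta)$, and set

$$\eta_h=\frac{1-\beta}{\alpha-1+h},\qquad K=\lfloor\eta_h/h\rfloor-N.$$

Then $K\ge1$ for small $h$, and $Kh\to\eta$ as $h\to0$. All click-through rates are $1$.

**Advice.** Each bidder $k$ has a private auction, in which her advice is $\beta\pi_k$ and all other advice is zero. There are also $K$ shared auctions, in which every bidder's advice is $\beta h$. This fixes the rule that the design uses in each auction.

**Bids.** In her private auction bidder $k$ bids $\alpha\pi_k$, and the others bid zero. We define the bids in the shared auctions one auction at a time. Let $z_k$ be $h$ times the sum of $k$'s winning probabilities in the shared auctions handled so far. In the next one, $k$ bids $\alpha h$ if $z_k\le\eta_h\pi_k-h$, and zero otherwise. This uses only winning probabilities, so it defines a fixed bid profile.

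Each step raises $z_k$ by at most $h$, and only when $k$ bids a positive amount. So at the end, $z_k\le\eta_h\pi_k$ for all $k$. Also

$$\sum_kz_k\le Kh\le\sum_k(\eta_h\pi_k-h).$$

Hence some bidder $i$ ends with $z_i\le\eta_h\pi_i-h$. Since $z_i$ never decreases, she bids $\alpha h$ in every shared auction.

**Values.** Bidder $k$ has value $\pi_k$ in her private auction and zero in the other private auctions. In each shared auction, bidder $i$ has value $h$ and every other bidder has value $(1-h)h$. The advice is $\beta$-accurate because $h<1-\beta$, and $\boldsymbol b_i=\alpha\boldsymbol v_i$.

**Part (i).** By admissibility, bidder $k$ wins her private auction with any bid above $\beta\pi_k$. By truthfulness, all these bids lead to the same expected payment. That payment is at most each such bid, so it is at most $\beta\pi_k$.

In the shared auctions she receives value at least $(1-h)z_k$ and pays at most $\alpha z_k$. Therefore

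$$W_k-P_k\ge(1-\beta)\pi_k-(\alpha-1+h)z_k\ge0,$$

and the profile is feasible. Finally,

$$\frac{W_i}{\mathrm{OPT}_i}=\frac{\pi_i+z_i}{\pi_i+Kh}\le\frac{\pi_i(1+\eta)}{\pi_i+Kh}.$$

The bidder $i$ may depend on $h$, but there are only $N$ choices. So the claim holds for small enough $h$.

**Part (ii).** Change bidder $i$'s value in her private auction to $(\beta+h)\pi_i$, and her bid there to $\alpha$ times this value. The advice is still $\beta$-accurate, and her competitors' outcomes are unchanged. Now

$$\frac{W_i}{\mathrm{OPT}_i}\le\frac{(\beta+h+\eta)\pi_i}{(\beta+h)\pi_i+Kh}.$$

For each $i$, the right side tends to $\frac{(\beta+\eta)\pi_i}{\beta\pi_i+\eta}=\frac{\pi_i(1+\theta)}{\pi_i+\theta}$ as $h\to0$.

**Part (iii).** Split the bidders into $N/n$ groups of size $n$. Give each group its own copy of the auctions and advice above, built for $n$ bidders with shares $1/n$. Bidders have zero values, advice and bids outside their group.

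Once the whole advice matrix is fixed, so is the rule of every auction. The argument for part (i) then applies to each group separately. It yields a feasible profile with one bidder per group who bids $\alpha\boldsymbol v_i$ and has

$$\varepsilon_i\ge1-\frac{1+\eta}{1+n\eta}-\xi=\frac{(n-1)\eta}{1+n\eta}-\xi.$$

Let $S$ consist of these $N/n$ bidders. ∎

## D. Proof of Theorem 6.1

For $e=(j,\ell)$, let $X_e$ be the set of bidders in the first $\ell$ slots of auction $j$. For $k\in X_e$, let $p_{k,e}=\max\{b_j^{(\ell+1)},r_{k,j}\}$. GSP and GFP charge at least the VCG payment. So in all three formats, feasibility gives

$$\sum_{e:\,k\in X_e}m_e(v_{k,e}-p_{k,e})\ge0\qquad\text{for every }k.\tag{9}$$

Define $\mathrm{LOSS}_i=\sum_{e:\,i\in O_e\setminus X_e}m_ev_{i,e}$. This is at least $(\mathrm{OPT}_i-W_i)^+=\varepsilon_i\mathrm{OPT}_i$.

Fix a layer $e$, and let $Z_e=S\cap(O_e\setminus X_e)$. Pair each member of $X_e\cap O_e$ with herself. Then pair as many members of $X_e\setminus O_e$ as possible with distinct members of $O_e\setminus X_e$.

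If $Z_e\ne\varnothing$, some bidder who clears her reserve is outside $X_e$, so $|X_e|=\ell\ge|O_e|$. Hence every member of $Z_e$ is paired. Each winner $k\in X_e$ falls into one of three cases.

- She is unpaired. Then $|O_e|<\ell$ and $k\notin O_e$, so $v_{k,e}=0$ and $v_{k,e}-p_{k,e}\le0$.
- Her partner is $h\in O_e\setminus Z_e$. Then $v_{k,e}-p_{k,e}\le(1-\beta)v_{k,e}\le(1-\beta)v_{h,e}$.
- Her partner is $i\in Z_e$. Then $v_{k,e}\le v_{i,e}/\Delta$ and $p_{k,e}\ge b_{i,e}\ge\alpha_iv_{i,e}$. So $v_{k,e}-p_{k,e}\le-(\alpha_i-1/\Delta)v_{i,e}$.

Multiply by $m_e$, sum over all winners and layers, and apply (9):

$$0\le(1-\beta)\Big(\mathrm{OPT}-\sum_{i\in S}\mathrm{LOSS}_i\Big)-\sum_{i\in S}\Big(\alpha_i-\frac1\Delta\Big)\mathrm{LOSS}_i.$$

This proves (ii).

For (i), take $S=\{i\}$ and sum only over winners $k\ne i$. Such a winner has partner $i$ exactly when she is in the third case, and this happens once in each layer with $i\in Z_e$. All partners in the second case are competitors of $i$. Therefore

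$$0\le(1-\beta)\,\mathrm{OPT}_{-i}-\Big(\alpha_i-\frac1\Delta\Big)\mathrm{LOSS}_i,$$

which gives (i). ∎
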